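\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Fl}{\mathcal{P}_l}
\newcommand{\dt}{\,\mathrm{d}}
\newcommand{\CE}{\mathrm{CE}_2}
\newcommand{\CEhat}{\widehat{\mathrm{CE}}_2}
\newcommand{\CEtil}{\widetilde{\mathrm{CE}}_2}
\newcommand{\CEpert}{\mathrm{CE}_2^{\mathrm{pert}}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\title{A Short Proof of the Minimax Rate of\\ Perturbed Second-Order Calibration}
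\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order calibration error measures whether the mean and the variance reported by a binary predictor can be taken at face value. \citet{ciosek2026minimax} proved that, once the scores are perturbed by $\sech$ noise of bandwidth $h$, clipped polynomial regression estimates this error at rate $O_h(\log^{3/2}n/\sqrt n)$ for every data distribution. We give a short, self-contained proof for the same estimator and the same degree, with smaller constants. The estimator evaluates the fitted functions only at the sample points, so no generalization bound is needed. The error at those points is controlled by one exponential moment and a comparison of two volumes. The proof uses no covering numbers, union bounds or tail estimates. We also recover the accompanying lower bound and recalibration guarantee, and observe that a kernel estimator with access to the unperturbed scores has error $O_h(1/\sqrt n)$.
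\end{abstract}

\section{Introduction}
\label{sec:intro}
An ensemble or a Bayesian model typically reports two numbers for an input: a probability $m$, and a variance $\sigma^2$ that expresses its doubt about that probability. Higher-order calibration \citep{ahdritz2025provable} says when the second number is justified. Among the inputs that receive the score $(m,\sigma^2)$, the true label probability should have mean $m$ and variance $\sigma^2$.

How accurately can a violation of this requirement be measured from $n$ doubly labelled examples? \citet{ciosek2026minimax} answered this question for predictors with randomly perturbed scores. Their main theorem (their Proposition~1) shows that a polynomial regression estimator has error $O_h(\log^{3/2}n/\sqrt n)$. The proof approximates the calibration functions by polynomials and then runs two empirical-process arguments. The first carries the regression fit from the sample to the population. The second carries the resulting calibration error from the population back to the sample.

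We show that both transfers can be skipped. We compare the estimator with the same sample average formed from the \emph{true} calibration functions. That average has i.i.d.\ terms, so a variance bound handles it. What remains is the regression error at the observed scores, which can be bounded in a few lines.

\paragraph{Contributions.} The first item below is the purpose of the paper. The other two are supplements and are not used in its proof.
\begin{enumerate}
\item \textbf{A short proof of the main theorem} (Proposition~\ref{thm:main}): the whole argument is in Appendix~\ref{app:proofs}. It includes the polynomial approximation step and invokes no result of \citet{ciosek2026minimax}.
\item \textbf{The rate without logarithms} (Proposition~\ref{prop:minimax}): we rederive the $\Omega(1/\sqrt n)$ lower bound, and match it by adapting an estimator of \citet{chidambaram2024}.
\item \textbf{Recalibration} (Corollary~\ref{cor:recal}): the same volume comparison yields the finite-sample guarantee for second-order Platt scaling.
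\end{enumerate}

\section{Setup}
\label{sec:setup}
We use the model of \citet{ciosek2026minimax}. A \emph{2-snapshot} is a triple $(X,Y^{(1)},Y^{(2)})$ whose labels are, given $X$, independent Bernoulli variables with mean $f^*(X)$. The law of $X$ and the measurable function $f^*$ are arbitrary. The data are $n$ independent 2-snapshots. A \emph{score} $S=(m,\sigma^2)$ is a possibly randomized function of $X$ with values in
\[
\cR=[0,L_1]\times[0,L_2],\qquad L_1=1,\quad L_2=\tfrac14 .
\]
Its randomization is independent of the snapshot. To treat the two moments together, write
\[
Z_1=Y^{(1)},\qquad Z_2=Y^{(1)}Y^{(2)},\qquad t_1(S)=m,\qquad t_2(S)=m^2+\sigma^2 .
\]

\begin{definition}[Second-order calibration error]
The calibration functions of $S$ are $\eta_j(s)=\E[Z_j\mid S=s]=\E[f^*(X)^j\mid S=s]$ for $j=1,2$. Its second-order calibration error is
\[
\CE=\sum_{j=1}^2\E\,|\eta_j(S)-t_j(S)| .
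\]
\end{definition}

\paragraph{Goals.} We want to estimate $\CE$ for the perturbed score defined next, with an error bound that depends only on $n$ and the bandwidth.

\section{The Sech Perturbation and Polynomial Approximation}
\label{sec:analytic}

\subsection{The perturbation scheme}
Let $U=(U_1,U_2)=S_{\mathrm{orig}}(X)\in\cR$ be the score of the original predictor.

\begin{definition}[Sech perturbation; \citealp{ciosek2026measuring,ciosek2026minimax}]
Fix $h>0$. Given the snapshot, the perturbed score $S$ is drawn from the density on $\cR$
\[
K(s\mid U)=\prod_{r=1}^2\frac{\sech((s_r-U_r)/h)}{N_r(U_r)},\qquad
N_r(u)=\int_0^{L_r}\sech\Bigl(\frac{x-u}{h}\Bigr)\dt x .
\]
\end{definition}

From now on $S$ and $\eta_j$ refer to the perturbed score, and $\CEpert$ is its calibration error. The density of $S$ is $\E[K(s\mid U)]$, so Bayes' rule gives
\begin{equation}
\label{eq:bayes}
\eta_j(s)=\frac{\E[Z_j\,K(s\mid U)]}{\E[K(s\mid U)]}\in[0,1],\qquad s\in\cR .
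\end{equation}

\subsection{The approximation lemma}
Let $\|\cdot\|_\infty$ be the supremum norm on $\cR$. The real polynomials of degree at most $l$ in each coordinate form a space of dimension $d=(l+1)^2$. Let $\cB_l$ be its closed unit ball in this norm. Set
\[
\theta_h=\frac{h\pi}{4}+\sqrt{1+\frac{h^2\pi^2}{16}},\qquad
B_h=\frac{16\sqrt2\,\theta_h}{(\theta_h-1)^2},\qquad
\varepsilon_l=B_h\theta_h^{-l}.
\]

\begin{lemma}[Polynomial approximation]
\label{lem:approx}
For each $l\ge0$ and $j\in\{1,2\}$ there is $q\in\cB_l$ with $\|q-\eta_j\|_\infty\le\varepsilon_l$.
\end{lemma}

The proof is in Appendix~\ref{app:approx}. Its idea is due to \citet{ciosek2026minimax}: for slightly complex $s$, the kernel stays in a sector around the positive axis, so the denominator of \eqref{eq:bayes} cannot cancel. We apply this observation directly to a Fourier series. One computation then replaces their analyticity lemma, the Bernstein ellipse theorem and its tensor-product corollary.

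\section{The Estimator}
\label{sec:alg}
We analyze Algorithm~1 of \citet{ciosek2026minimax} without modification. Perturb the $n$ scores independently to obtain $S_1,\dots,S_n$, and let $Z_{j,i}$ be the value of $Z_j$ in the $i$-th snapshot. Put $\clip(y)=\min\{1,\max\{0,y\}\}$ and $\Fl=\{\clip\circ\, p:p\in\cB_l\}$. The estimator is
\begin{equation}
\label{eq:cehat}
\CEhat=\frac1n\sum_{i=1}^n\sum_{j=1}^2|\hat\eta_j(S_i)-t_j(S_i)|,
\qquad
\hat\eta_j\in\operatorname*{arg\,min}_{f\in\Fl}\ \sum_{i=1}^n\bigl(Z_{j,i}-f(S_i)\bigr)^2 .
\end{equation}
Minimizers exist because $\cB_l$ is compact. Ties may be broken by any measurable rule.

\section{Main Theoretical Result}
\label{sec:main}
The following statement contains Proposition~1 of \citet{ciosek2026minimax}. It is proved in Appendix~\ref{app:main}.

\begin{proposition}[Estimation of $\CEpert$]
\label{thm:main}
For every data distribution, every original predictor, and all $h>0$, $n\ge1$ and $l\ge0$, the estimator \eqref{eq:cehat} satisfies
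\begin{equation}
\label{eq:rate}
\E\,\bigl|\CEhat-\CEpert\bigr|\le 2\sqrt{2\varepsilon_l^2+\frac{2d\log n+8}{n}}+\frac{9}{8\sqrt n}.
\end{equation}
For $l=\lceil2\log n/\log\theta_h\rceil$ the right-hand side is $O_h(\log^{3/2}n/\sqrt n)$, with a constant that depends only on $h$.
\end{proposition}

\paragraph{Key step: comparing volumes.} Because of the clipping, the fitted functions need not be polynomials, and we cannot simply project the label noise onto a $d$-dimensional space. We use the following fact instead, proved in Appendix~\ref{app:volume}.

\begin{lemma}[Volume comparison]
\label{lem:volume}
Let $\cB$ be the closed unit ball of a $d$-dimensional real normed space, and let $n\ge1$ and $C\ge0$. Let $W$ be a random function on $\cB$ that is always $Cn$-Lipschitz and has $\E\,e^{W(p)}\le1$ for each fixed $p$. Then
\[
\E\max_{\cB}W\le d\log n+2C .
\]
\end{lemma}

\paragraph{Comparison with the original proof.} Table~\ref{tab:compare} lists what each proof requires. The original explicit bound is $2\sqrt{5\varepsilon_l^2+(406\,d\log(3n)+408)/n}$ plus a term exceeding $\frac94\sqrt{d\log(6n)/n}$. Thus \eqref{eq:rate} is smaller for every $n$ and $h$.

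\begin{table}[t]
\centering
\begin{tabular}{p{2.6cm}p{6.3cm}p{4.7cm}}
 & \textbf{\citet{ciosek2026minimax}} & \textbf{This paper}\\
\midrule
Approximation & sector bound, Bernstein ellipse theorem, tensor Chebyshev expansion & sector bound, contour shift\\[3pt]
Regression & Bernstein condition, covering numbers, Bernstein's inequality, union bound, tail integration & Hoeffding's lemma, volume comparison\\[3pt]
Averaging & second cover, Hoeffding's inequality, second union bound, second tail integration & variance of an i.i.d.\ mean\\
\end{tabular}
\caption{Ingredients of the two proofs of the main theorem.}
\label{tab:compare}
\end{table}

\section{Lower Bound and Minimax Optimality}
\label{sec:minimax}
The procedure of Section~\ref{sec:alg} computes the original scores $U^{(i)}=S_{\mathrm{orig}}(X_i)$ before it perturbs them. With the same inputs, one can integrate over the perturbation instead of sampling it:
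\[
\CEtil=\sum_{j=1}^2\int_{\cR}\Bigl|\frac1n\sum_{i=1}^n\bigl(Z_{j,i}-t_j(s)\bigr)K(s\mid U^{(i)})\Bigr|\dt s .
\]

\begin{proposition}[Minimax rate for fixed $h$]
\label{prop:minimax}
Let $h>0$ and $n\ge1$.
\begin{enumerate}
\item[(a)] For every estimator of $\CEpert$, there is a data distribution and an original predictor on which its expected absolute error is at least $1/(128\sqrt n)$.
\item[(b)] For every data distribution and original predictor, $\E\,|\CEtil-\CEpert|\le\frac94(1+1/h)/\sqrt n$.
\end{enumerate}
\end{proposition}

See Appendix~\ref{app:minimax} for the proof. Part (a) is Proposition~2 of \citet{ciosek2026minimax}, and we use their two-point family. They ask whether the factor $\log^{3/2}n$ is necessary. Part (b) shows that it is not, for estimators with the inputs of their algorithm. We do not claim to remove the factor for \eqref{eq:cehat} itself, or for estimators that see only the perturbed scores.

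\section{Second-Order Platt Scaling}
\label{sec:platt}
The recalibrated score of \citet{ciosek2026minimax} is
\[
\hat T=\bigl(a(S),\,b(S)-a(S)^2\bigr),\qquad
a=\hat\eta_1,\qquad b=\min\{\hat\eta_1,\max\{\hat\eta_1^2,\hat\eta_2\}\}.
\]
Its calibration error is measured on a fresh snapshot, so here an out-of-sample bound is required. Lemma~\ref{lem:volume} supplies that as well, and gives their Corollary~2 in the following form (Appendix~\ref{app:recal}).

\begin{corollary}
\label{cor:recal}
In the setting of Proposition~\ref{thm:main}, $\ \E[\CE(\hat T)]\le4\sqrt{3\varepsilon_l^2+(3d\log n+18)/n}$.
\end{corollary}

\section{Related Work}
\label{sec:related}

\paragraph{Higher-order and perturbed calibration.} Higher-order calibration and its study through snapshots are due to \citet{ahdritz2025provable}. \citet{ciosek2026measuring} introduced the $\sech$ perturbation and used the scalar form of \eqref{eq:bayes} to bound two derivatives of the calibration function. The closest work is \citet{ciosek2026minimax}. The estimator, the theorem, the sector argument, the lower-bound construction and the recalibration map all come from there. We know of no other proof of their theorem. Our main departure from it is the statistical half of the argument.

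\paragraph{Least squares.} The in-sample ``basic inequality'' is the standard starting point for fixed-design regression \citep{vandegeer2000}. Subtracting a quadratic term from the noise process to obtain a fast rate is the idea behind the offset complexities of \citet{liang2015}. Integrating an exponential moment against a prior is the PAC-Bayesian method; see, for example, \citet{audibert2011}. The shrinking of a convex body toward an optimum in Lemma~\ref{lem:volume} is borrowed from the analysis of universal portfolios by \citet{blum1999}. We claim none of these devices as new.

\paragraph{Polynomial approximation.} Bounding Chebyshev coefficients by moving a contour is the classical proof of Bernstein's theorem \citep[Chapter~8]{trefethen2013}. Appendix~\ref{app:approx} carries it out for the function at hand.

\paragraph{Kernel-smoothed calibration error.} \citet{blasiok2023smooth} define SmoothECE as the integral of an absolute kernel-smoothed residual. \citet[Theorem~5.3]{chidambaram2024} estimate the first-order calibration error of a predictor with noisy logits at rate $n^{-1/2}$, for a fixed noise level, by a variance computation. Proposition~\ref{prop:minimax}(b) transfers their argument to two moments and the truncated $\sech$ kernel.

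\section{Conclusion}
The $O_h(\log^{3/2}n/\sqrt n)$ rate follows from three facts. The perturbed calibration functions have geometrically decaying Chebyshev coefficients. Least squares over a clipped $d$-dimensional ball has in-sample mean squared error $O(d\log n/n)$, apart from the approximation term. Finally, the calibration estimate depends on the fit only through its in-sample values.

\begin{thebibliography}{99}

\bibitem[Ahdritz et~al.(2025)]{ahdritz2025provable}
G.~Ahdritz, A.~Gollakota, P.~Gopalan, C.~Peale, and U.~Wieder.
Provable uncertainty decomposition via higher-order calibration. In \emph{ICLR}, 2025.

\bibitem[Audibert and Catoni(2011)]{audibert2011}
J.-Y. Audibert and O.~Catoni.
Robust linear least squares regression. \emph{Annals of Statistics}, 39(5), 2011. arXiv:1010.0074.

\bibitem[B{\l}asiok and Nakkiran(2023)]{blasiok2023smooth}
J.~B{\l}asiok and P.~Nakkiran.
Smooth ECE: Principled reliability diagrams via kernel smoothing. arXiv:2309.12236, 2023.

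\bibitem[Blum and Kalai(1999)]{blum1999}
A.~Blum and A.~Kalai.
Universal portfolios with and without transaction costs. \emph{Machine Learning}, 35(3), 1999.

\bibitem[Chidambaram et~al.(2024)]{chidambaram2024}
M.~Chidambaram, H.~Lee, C.~McSwiggen, and S.~Rezchikov.
How flawed is ECE? An analysis via logit smoothing. In \emph{ICML}, 2024. arXiv:2402.10046.

\bibitem[Ciosek et~al.(2026a)]{ciosek2026measuring}
K.~Ciosek, N.~Felicioni, S.~Ghiassian, J.~Elenter Litwin, F.~Tonolini, D.~Gustafsson, E.~Garcia-Martin, C.~Barcena Gonzalez, and R.~Bertrand-Lalo.
Measuring uncertainty calibration. In \emph{ICLR}, 2026. arXiv:2512.13872.

\bibitem[Ciosek et~al.(2026b)]{ciosek2026minimax}
K.~Ciosek, B.~Rafiee, S.~Ghiassian, and N.~Felicioni.
The minimax rate of perturbed second-order calibration. arXiv:2605.07808, 2026.

\bibitem[Liang et~al.(2015)]{liang2015}
T.~Liang, A.~Rakhlin, and K.~Sridharan.
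Learning with square loss: Localization through offset Rademacher complexity. In \emph{COLT}, 2015. arXiv:1502.06134.

\bibitem[Trefethen(2013)]{trefethen2013}
L.~N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.

\bibitem[van~de Geer(2000)]{vandegeer2000}
S.~van~de Geer. \emph{Empirical Processes in M-Estimation}. Cambridge University Press, 2000.

\end{thebibliography}

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of the approximation lemma (Lemma~\ref{lem:approx})}
\label{app:approx}
\begin{proof}
Write $\theta=\theta_h$ and $\tau=\log\theta$, so that $\sinh\tau=h\pi/4$. Let $F(\alpha_1,\alpha_2)$ be the ratio \eqref{eq:bayes} evaluated at $s_r=L_r(1+\cos\alpha_r)/2$. We allow complex angles with $|\im\alpha_r|\le\tau$.

Since $|\im\cos\alpha_r|\le\sinh\tau$, the number $w_r=(s_r-U_r)/h$ has $|\im w_r|\le\pi/8$. Both $e^{w_r}$ and $e^{-w_r}$ then lie in the sector $|\arg z|\le\pi/8$, and hence so does $\sech w_r=2/(e^{w_r}+e^{-w_r})$. Therefore $K=K(s\mid U)$ is nonzero with $|\arg K|\le\pi/4$, which gives
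\[
\re\E K>0\qquad\text{and}\qquad|\E[Z_jK]|\le\E|K|\le\sqrt2\,\re\E K .
\]
The expectations $\E K$ and $\E[Z_jK]$ are holomorphic in the angles, because $U$ ranges over a compact set and $w_r$ stays away from the poles of $\sech$. So $F$ is holomorphic near the region $|\im\alpha_r|\le\tau$, and $|F|\le\sqrt2$ on that region.

The function $F$ is $2\pi$-periodic in each angle. In the integral defining its Fourier coefficient $c_k$, $k\in\mathbb Z^2$, we may therefore shift each $\alpha_r$ by $-i\tau\sgn k_r$, by Cauchy's theorem. This yields
\[
|c_k|\le\sqrt2\,\theta^{-|k_1|-|k_2|}.
\]
For real angles, $F$ is real and even in each angle, so $F=\sum_kc_k\cos(k_1\alpha_1)\cos(k_2\alpha_2)$ with real $c_k$. As $\cos(k_r\alpha_r)$ is a polynomial of degree $|k_r|$ in $s_r$, the terms with $|k_1|,|k_2|\le l$ form a polynomial $p(s)$ of degree at most $l$ in each coordinate. Summing the remaining terms,
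\[
\|p-\eta_j\|_\infty
\le2\sqrt2\sum_{|k_1|>l}\theta^{-|k_1|}\sum_{k_2\in\mathbb Z}\theta^{-|k_2|}
=2\sqrt2\cdot\frac{2\theta^{-l}}{\theta-1}\cdot\frac{\theta+1}{\theta-1}
\le\frac{\varepsilon_l}{2}.
\]
In particular $\|p\|_\infty\le1+\varepsilon_l/2$. So $q=p/(1+\varepsilon_l/2)$ lies in $\cB_l$ and is within $\varepsilon_l/2$ of $p$.
\end{proof}

\subsection{Proof of the volume comparison (Lemma~\ref{lem:volume})}
\label{app:volume}
\begin{proof}
Let $\mu$ be the uniform probability measure on $\cB$. For a given realization of $W$, let $p_0$ be a maximizer. The set $(1-\frac1n)p_0+\frac1n\cB$ is contained in $\cB$ and has measure $n^{-d}$. Its points are within $2/n$ of $p_0$, so $W\ge\max W-2C$ on it. Hence
\[
e^{\max W}\le n^de^{2C}\int_{\cB}e^{W(p)}\dt\mu(p).
\]
The integral has expectation at most $1$. Take expectations and apply Jensen's inequality.
\end{proof}

\subsection{Proof of the main result (Proposition~\ref{thm:main})}
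\label{app:main}
\begin{proof}
In Steps 1 and 2 we fix $j$ and drop it from the notation. Define vectors in Euclidean $\R^n$ by
\[
\xi_i=Z_i-\eta(S_i),\qquad (g_p)_i=\clip(p(S_i))-\eta(S_i)\quad(p\in\cB_l).
\]

\paragraph{Step 1: The basic inequality.}
Write $\hat\eta=\clip\circ\,\hat p$ with $\hat p\in\cB_l$, and take $q$ from Lemma~\ref{lem:approx}. The definition of $\hat\eta$ gives $|\xi-g_{\hat p}|^2\le|\xi-g_q|^2$. Since $q$ is deterministic, $\E\langle\xi,g_q\rangle=0$. Since clipping cannot increase the distance to $\eta\in[0,1]$, we have $|g_q|^2\le n\varepsilon_l^2$. Expanding the squares therefore gives
\begin{equation}
\label{eq:basic}
\E\bigl[\,|g_{\hat p}|^2-2\langle\xi,g_{\hat p}\rangle\bigr]\le n\varepsilon_l^2 .
\end{equation}

\paragraph{Step 2: The in-sample error.}
Let
\[
W(p)=2\langle\xi,g_p\rangle-\tfrac12|g_p|^2 .
\]
Given $S_1,\dots,S_n$, the vector $g_p$ is fixed and the $\xi_i$ are independent centered Bernoulli variables. They satisfy Hoeffding's lemma,
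\begin{equation}
\label{eq:hoeffding}
\E[e^{\lambda\xi_i}\mid S_1,\dots,S_n]\le e^{\lambda^2/8}\qquad(\lambda\in\R).
\end{equation}
(The logarithm of the left-hand side and its derivative vanish at $\lambda=0$. Its second derivative is a Bernoulli variance, and so is at most $\frac14$.) Taking $\lambda=2(g_p)_i$ and multiplying over $i$ shows that $\E\,e^{W(p)}\le1$.

As a function of $y=\clip(p(S_i))\in[0,1]$, the $i$-th summand of $W$ has derivative $2Z_i-\eta(S_i)-y\in[-2,2]$. So $W$ is $2n$-Lipschitz on $\cB_l$, and Lemma~\ref{lem:volume} gives $\E\,W(\hat p)\le d\log n+4$. Adding this to \eqref{eq:basic} cancels the inner products and leaves $\frac12\E|g_{\hat p}|^2\le n\varepsilon_l^2+d\log n+4$. That is,
\begin{equation}
\label{eq:insample}
\E\Bigl[\frac1n\sum_{i=1}^n\bigl(\hat\eta(S_i)-\eta(S_i)\bigr)^2\Bigr]\le A:=2\varepsilon_l^2+\frac{2d\log n+8}{n}.
\end{equation}

\paragraph{Step 3: From the in-sample error to $\CE$.}
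Let $H=\sum_j|\eta_j-t_j|$. This is a fixed function with values in $[0,\frac94]$, and $\E H(S)=\CEpert$. By the triangle inequality,
\[
\bigl|\CEhat-\CEpert\bigr|
\le\sum_{j=1}^2\frac1n\sum_{i=1}^n|\hat\eta_j(S_i)-\eta_j(S_i)|
+\Bigl|\frac1n\sum_{i=1}^nH(S_i)-\E H(S)\Bigr| .
\]
Take expectations and use Cauchy--Schwarz. The first term contributes at most $2\sqrt A$, by \eqref{eq:insample}. The second contributes at most $\sqrt{\operatorname{Var}H(S)/n}\le9/(8\sqrt n)$. This proves \eqref{eq:rate}. For $l=\lceil2\log n/\log\theta_h\rceil$ we have $\varepsilon_l\le B_hn^{-2}$ and $d=O_h(\log^2n)$, which gives the stated rate.
\end{proof}

\section{Proofs of the Supplementary Results}

\subsection{Proof of the minimax rate (Proposition~\ref{prop:minimax})}
\label{app:minimax}
\begin{proof}
\textbf{Lower bound.} Let $X$ be constant and $U=(1,0)$. Put $\delta=1/(16\sqrt n)$, $p_0=\frac1{16}$ and $p_1=p_0+\delta\le\frac18$. For $b\in\{0,1\}$, let $Q_b$ be the law of the whole sample when $f^*\equiv p_b$. The score is independent of the labels and has the same law in both cases. The calibration errors are thus
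\[
\gamma_b=\E|p_b-m|+\E|p_b^2-t_2(S)| .
\]
The density of $m$ increases on $[0,1]$, so $\Pr(m\le\frac18)\le\frac18$. The difference $|p_0-m|-|p_1-m|$ equals $\delta$ when $m>\frac18$, and is always at least $-\delta$. Also $p_1^2-p_0^2\le\delta/4$. Hence $\gamma_0-\gamma_1\ge\frac34\delta-\frac14\delta=\delta/2$.

Bounding the KL divergence of each of the $2n$ labels by its $\chi^2$ divergence gives $\KL(Q_1\|Q_0)\le2n\delta^2/(p_0(1-p_0))=\frac2{15}$. By Pinsker's inequality, $\TV(Q_0,Q_1)\le\frac12$. For any estimator $\hat\gamma$,
\[
\E_{Q_0}|\hat\gamma-\gamma_0|+\E_{Q_1}|\hat\gamma-\gamma_1|
\ge(\gamma_0-\gamma_1)\int\min\{\mathrm dQ_0,\mathrm dQ_1\}\ge\frac\delta4 .
\]
One of the two errors is therefore at least $\delta/8=1/(128\sqrt n)$.

\textbf{Upper bound.} Let $D(s)=\E K(s\mid U)$ be the density of $S$, and let $\kappa=\sup_{s,u\in\cR}K(s\mid u)$. By \eqref{eq:bayes},
\[
\CEpert=\sum_{j=1}^2\int_{\cR}\bigl|\E[(Z_j-t_j(s))K(s\mid U)]\bigr|\dt s .
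\]
The estimator $\CEtil$ replaces each inner expectation by an i.i.d.\ mean. We have $|Z_1-t_1|\le1$, $|Z_2-t_2|\le\frac54$ and $\E[K(s\mid U)^2]\le\kappa D(s)$. The triangle inequality and two applications of Cauchy--Schwarz give
\[
\E\,|\CEtil-\CEpert|\le\frac94\int_{\cR}\sqrt{\frac{\kappa D(s)}{n}}\dt s\le\frac94\sqrt{\frac{\kappa L_1L_2}{n}} .
\]
On $[0,\infty)$ the function $\sech x$ is decreasing and at least $e^{-x}$. Hence, for $u\in[0,L_r]$,
\[
N_r(u)\ge\int_0^{L_r}\sech(x/h)\dt x\ge h(1-e^{-L_r/h})\ge\frac{L_r}{1+L_r/h}.
\]
So $\kappa L_1L_2\le(1+1/h)^2$, and the claim follows.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:recal}}
\label{app:recal}
\begin{proof}
Fix $j$ and keep the notation of Appendix~\ref{app:main}. Set
\[
R(p)=\E\bigl[(\clip(p(S))-\eta(S))^2\bigr],\qquad
V(p)=2\langle\xi,g_p\rangle-|g_p|^2+\tfrac n3R(p).
\]
By \eqref{eq:hoeffding}, the independence of the scores, and the inequality $e^{-x/2}\le1-x/3$ on $[0,1]$,
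\[
\E\,e^{V(p)}\le e^{nR(p)/3}\,\E\,e^{-|g_p|^2/2}\le e^{nR(p)/3}\bigl(1-R(p)/3\bigr)^n\le1 .
\]
The function $2\langle\xi,g_p\rangle-|g_p|^2=|\xi|^2-\sum_i(Z_i-\clip(p(S_i)))^2$ is $2n$-Lipschitz in $p$, and $R$ is $2$-Lipschitz. So $V$ is $3n$-Lipschitz, and Lemma~\ref{lem:volume} gives $\E V(\hat p)\le d\log n+6$. Adding \eqref{eq:basic},
\begin{equation}
\label{eq:population}
\E R(\hat p)\le3\varepsilon_l^2+\frac{3d\log n+18}{n}.
\end{equation}

The rest follows \citet{ciosek2026minimax}. Since $\eta_1^2\le\eta_2\le\eta_1$, we have $\eta_2=\min\{\eta_1,\max\{\eta_1^2,\eta_2\}\}$. Comparing this with the definition of $b$ gives $|b-\eta_2|\le2|\hat\eta_1-\eta_1|+|\hat\eta_2-\eta_2|$. Now condition on the sample, including its perturbations, and let $\E_S$ denote expectation over a fresh score. The score $\hat T$ is a function of $S$, and its reported moments $a(S)$ and $b(S)$ are functions of $\hat T$. The conditional Jensen inequality therefore gives
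\[
\CE(\hat T)\le\E_S|\eta_1-a|+\E_S|\eta_2-b|\le3\,\E_S|\hat\eta_1-\eta_1|+\E_S|\hat\eta_2-\eta_2| .
\]
Average over the sample, and apply Cauchy--Schwarz and \eqref{eq:population}.
\end{proof}

\end{document}
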